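\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PT}{\mathsf{P}}
\DeclareMathOperator{\rk}{rk}

\title{Maximizing Order-2 R\'enyi Entropy under Three Marginals:\\
Universality and Lower Bounds for Exact Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

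\begin{document}
\maketitle

\begin{abstract}
Among the couplings of given marginals, the one with the largest R\'enyi entropy of order~2 is the point of least Euclidean norm in a transportation polytope. Bertrand describes this point for two marginals and asks about more. We establish three results that limit any exact extension.
First, the three-marginal optimizer simulates every ReLU network with weights and inputs in $[-1,1]$: after rescaling, $n$ of its entries reproduce the $n$ units within $2^{-s}$, in a table of size polynomial in $n$ and $s$. No costs, weights or forbidden cells are used.
Second, deciding whether a given entry of the optimizer vanishes is $\PT$-complete, whereas one explicit inequality decides it for two marginals.
Third, for infinitely many formats with $N$ indices, an entry can vanish and reappear $2^{N^{\Omega(1)}}$ times along a segment of sorted marginals. Hence, unconditionally, every exact formula for it built from arithmetic operations and sign tests has depth $N^{\Omega(1)}$, whatever its size.
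\end{abstract}

\medskip
\noindent\textbf{Keywords:} R\'enyi entropy $\cdot$ Multi-marginal coupling $\cdot$ Axial transportation polytope $\cdot$ $\PT$-completeness $\cdot$ Parametric complexity

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20 $\cdot$ 68Q17 $\cdot$ 94A17

\section{Introduction}

Consider positive probability vectors $\mu,\nu,\rho$ of lengths $p,q,r$. We call $(p,q,r)$ the \emph{format} and put $N=p+q+r$. A \emph{cell} $c=(u,v,w)$ consists of a row, a column and a layer. The couplings of $\mu,\nu,\rho$ form the axial transportation polytope
\[
\mathcal{S}_{\mu,\nu,\rho}
=\bigl\{\pi\ge 0:\ \pi_{u,\cdot,\cdot}=\mu_u,\ \pi_{\cdot,v,\cdot}=\nu_v,\ \pi_{\cdot,\cdot,w}=\rho_w\ \text{ for all } u,v,w\bigr\},
\]
where a dot denotes summation. The marginals are \emph{sorted} if each is non-decreasing. The index of coincidence is $IC(\pi)=\sum_c\pi_c^2$, and the R\'enyi entropy of order~2 is $H_2=-\log IC$.

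\begin{problem}[Three marginals]\label{pb:main}
Find the point $\pi^*$ of $\mathcal{S}_{\mu,\nu,\rho}$ that maximizes $H_2$, or equivalently minimizes $IC$. It is unique by strict convexity.
\end{problem}

For Shannon entropy the answer is the product of the marginals, however many there are. For $H_2$ and two marginals, Calvillo and Romero~\cite{CR} showed that the zeros of $\pi^*$ form a staircase and computed $\pi^*$ row by row. Bertrand~\cite{Ber} gave explicit Lagrange multipliers, and showed that the additive formula of Romero~\cite{Rom} is optimal exactly when the sorted marginals satisfy $p\mu_1+q\nu_1\ge1$. He lists the case of more than two marginals as an open question.

Problem~\ref{pb:main} is a convex quadratic program, so it can be solved exactly in polynomial time~\cite{KTK}. Our question is whether the solution remains \emph{explicit}, in the sense that its zeros can be read from the marginals through a few sums, comparisons and linear systems. We show that it does not.

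\paragraph{Relation to the literature on multi-way tables.}
The closest result is the universality theorem of De Loera and Onn~\cite{DO} (see also~\cite{DK}): every rational polytope is isomorphic to a face of an axial three-way transportation polytope. That face is selected by forbidding cells, or by a cost array. Problem~\ref{pb:main} offers neither, since its objective treats all cells alike and its whole input is the $N$ marginal probabilities. Likewise, the known quadratic programs with exponentially long solution paths~\cite{GJM,MY} rely on a freely designed data matrix, whereas here the format fixes every matrix. We know of no earlier lower bound for Problem~\ref{pb:main}.

Several ideas are borrowed. A symmetric network behaves like a feed-forward one when its stages have widely separated scales; Scellier and Mishra~\cite{SM} use this to simulate ReLU networks by resistive circuits with arbitrary conductances. The potential in the proof of Lemma~\ref{lem:blocks} adapts the electrical flow on Ferrers graphs of Ehrenborg and van Willigenburg~\cite{EW}. Our oscillating network is the iterated tent map used by Telgarsky~\cite{Tel}, and the passage from parametric complexity to parallel time follows Mulmuley~\cite{Mul}. The new step is Proposition~\ref{prop:realize}, which prescribes the interactions between $n$ cells with exponential accuracy although all cells have the same weight.

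\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Universality.} Any ReLU network with $n$ units, and with weights and inputs in $[-1,1]$, is reproduced within $2^{-s}$ by $n$ rescaled entries of $\pi^*$. The marginals are affine in the input and $N\le(n+s)^{O(1)}$ (Theorem~\ref{th:universal}).
\item \textbf{$\PT$-completeness.} Deciding whether $\pi^*_c=0$ is $\PT$-complete, and computing $IC(\pi^*)$ exactly is $\PT$-hard (Theorem~\ref{th:complete}).
\item \textbf{No shallow formula.} For infinitely many formats, one entry alternates $2^{N^{\Omega(1)}}$ times between zero and positive along a segment of sorted marginals, and every exact formula for it with arithmetic and sign gates has depth $N^{\Omega(1)}$ (Theorem~\ref{th:depth}). With two marginals there is at most one such change, and the zero test has depth $O(\log N)$.
\end{enumerate}
As in~\cite{Ber,CR}, the object of study is the exact optimizer. The entries that carry the simulation are exponentially small, so we claim nothing about approximation to low accuracy. The exponents hidden in $N^{\Omega(1)}$ are small and have not been optimized.

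\paragraph{Organization.}
Section~\ref{sec:two} sets the two-marginal benchmark. Section~\ref{sec:local} reduces the local behavior of $\pi^*$ to a response matrix, and Section~\ref{sec:realize} shows how to prescribe that matrix. Section~\ref{sec:universal} proves universality and Section~\ref{sec:lower} derives the lower bounds. The longer computations are in the appendices.

\section{Potentials and the Two-Marginal Benchmark}\label{sec:two}

We write $x_+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean or operator norm. The class $\NC$ consists of the problems solvable in polylogarithmic time with polynomially many processors. It contains sorting, rational arithmetic, iterated sums and products, and matrix inversion~\cite{BCH,Csa,GHR}. Size and accuracy parameters are given in unary, and rational data in binary.

A \emph{potential} $\phi\in\mathbb{R}^N$ assigns a \emph{level} to every row, column and layer. Let $\chi_c\in\{0,1\}^N$ indicate the three indices of $c$, and put $\phi(c)=\chi_c^\top\phi$. The marginals of a table $\pi$ form the vector $\sum_c\pi_c\chi_c$. The constraints are affine and $IC$ is convex, so the KKT conditions are necessary and sufficient. They read:
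\begin{equation}\label{eq:kkt}
\text{a coupling $\pi$ equals $\pi^*$}\iff \text{there is a potential $\phi$ with } \pi_c=\phi(c)_+\text{ for all } c.
\end{equation}
The same holds for two marginals. There it gives a short test for zeros, which we record only for comparison. Its case $u=v=1$ is the strict form of Bertrand's condition.

\begin{proposition}\label{prop:two}
For two marginals, $\pi^*_{u,v}>0$ if and only if
\[
\sum_{u'}\min(\mu_u,\mu_{u'})+\sum_{v'}\min(\nu_v,\nu_{v'})>1.
\]
\end{proposition}

\begin{proof}
Write $\pi^*_{u,v}=(x_u+y_v)_+$. Row sums are non-decreasing in the row level, and likewise for columns. Hence the left side minus $1$ is the sum over $(u',v')$ of
\[
\bigl(\min(x_u,x_{u'})+y_{v'}\bigr)_++\bigl(x_{u'}+\min(y_v,y_{v'})\bigr)_+-(x_{u'}+y_{v'})_+ .
\]
If $x_{u'}\le x_u$ or $y_{v'}\le y_v$, this term equals $(\min(x_u,x_{u'})+\min(y_v,y_{v'}))_+$. Otherwise it is at most $(x_u+y_v)_+$ by convexity, with equality when $x_u+y_v>0$. So no term is positive if $\pi^*_{u,v}=0$. If $\pi^*_{u,v}>0$, no term is negative and the term $(u,v)$ is positive.
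\end{proof}

This test is in $\NC$. Its left side is linear in sorted marginals, so its outcome changes at most once along a segment of such marginals.

\section{Local Form of the Solution}\label{sec:local}

\subsection{Patterns and Response Matrices}

We perturb a solution in which exactly $n$ cells are about to enter the support.

\begin{definition}[Pattern]\label{def:pattern}
An integer potential $\phi^0$, with set of positive cells $\cP=\{c:\phi^0(c)>0\}$, is a \emph{pattern} with \emph{terminals} $c_1,\dots,c_n$ if:
\begin{enumerate}
\item every row, column and layer meets $\cP$;
\item the terminals are exactly the cells with $\phi^0(c)=0$;
\item for each $i$, the cell $c_i$ lies in row $i$, and no other row has the level of row $i$.
\end{enumerate}
\end{definition}

Let $\cV$ be the span of all the $\chi_c$, and $Q=\sum_{c\in\cP}\chi_c\chi_c^\top$. If $u^*,v^*,w^*$ have the highest levels on their axes, then
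\begin{equation}\label{eq:four}
\chi_{(u,v,w)}=\chi_{(u,v^*,w^*)}+\chi_{(u^*,v,w^*)}+\chi_{(u^*,v^*,w)}-2\chi_{(u^*,v^*,w^*)},
\end{equation}
and the four cells on the right belong to $\cP$. Thus $Q$ is invertible on $\cV$. The number $\chi_c^\top Q^{-1}\chi_c$ is the least sum of squared coefficients in a representation of $\chi_c$ by cells of $\cP$. By~\eqref{eq:four} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:seven}
|\chi_c^\top Q^{-1}\chi_{c'}|\le7\qquad\text{for all cells } c,c'.
\end{equation}

\begin{definition}[Response matrix]
The \emph{response matrix} of a pattern is the positive semidefinite $n\times n$ matrix $G_{ij}=\chi_{c_i}^\top Q^{-1}\chi_{c_j}$.
\end{definition}

\begin{lemma}\label{lem:local}
Fix a pattern and $0<\varepsilon\le1/(10n)$, and put $\Omega=\sum_{c\in\cP}\phi^0(c)$. There is a rational affine map, computable in $\NC$, from $\beta\in[-\varepsilon,\varepsilon]^n$ to triples of positive probability vectors, for which the numbers $t_i=\Omega\,\pi^*_{c_i}$ satisfy
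\begin{equation}\label{eq:lcp}
t=(\beta-Gt)_+ .
\end{equation}
One relabeling of the indices sorts these marginals for all $\beta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{A Staircase of Blocks}

In general every positive cell influences every entry of $G$. The following arrangement separates these influences exactly.

\begin{definition}[Block pattern]\label{def:block}
Partition the columns into non-empty groups $Y_{-1},Y_0,\dots,Y_m$ and the layers into non-empty groups $Z_0,\dots,Z_m,Z_{m+1}$. A pattern is a \emph{block pattern} if every cell $(u,v,w)$ with $v\in Y_g$ and $w\in Z_{g'}$ is positive when $g<g'$ and negative when $g>g'$. For $0\le g\le m$, \emph{block $g$} is $\{1,\dots,p\}\times Y_g\times Z_g$. We put
\[
A_g=\sum_{g'<g}|Y_{g'}|,\qquad B_g=\sum_{g'>g}|Z_{g'}|,\qquad d=\sum_{g<g'}|Y_g|\,|Z_{g'}| .
\]
\end{definition}

Introduce a variable $x\in\mathbb{R}^p$ subject to $\sum_ux_u=0$. For each block $g$, introduce variables $y^g\in\mathbb{R}^{Y_g}$, $z^g\in\mathbb{R}^{Z_g}$ and $\tau_g\in\mathbb{R}$. To a cell $c=(u,v,w)$ of block $g$ attach the linear form $\Phi_c=x_u+y^g_v+z^g_w+\tau_g$. Define the positive definite quadratic form
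\begin{equation}\label{eq:energy}
E=d\|x\|^2+\sum_{g=0}^m\Bigl(pB_g\|y^g\|^2+pA_g\|z^g\|^2+pA_gB_g\tau_g^2+\sum_{c\in\cP\text{ in block }g}\Phi_c^2\Bigr).
\end{equation}
We identify quadratic forms with symmetric matrices, and linear forms with row vectors.

\begin{lemma}\label{lem:blocks}
The response matrix of a block pattern is $G_{ij}=\Phi_{c_i}E^{-1}\Phi_{c_j}^\top$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

\begin{remark}\label{rem:schur}
By the Schur complement formula, we may minimize $E$ over variables that occur in no $\Phi_{c_i}$ without changing $G$. A block with no terminal therefore just adds a quadratic form in $x$, and that form does not depend on which cells are positive in the other blocks.
\end{remark}

\section{Prescribing the Response Matrix}\label{sec:realize}

\begin{proposition}\label{prop:realize}
For all integers $n,b\ge1$ there are a format, rationals $\gamma_1,\dots,\gamma_n\in[0,1]$ and a rational $\delta>0$, with $N$ and $1/\delta$ bounded by a polynomial in $n$ and $b$, such that the following holds. For every symmetric rational matrix $H$ with $H_{ii}=\gamma_i$ and $|H_{ij}|\le\delta$ for $i\ne j$, some pattern of this format has $n$ terminals and
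\[
\|G-H\|\le2^{-b}.
\]
The numbers $\gamma_i,\delta$ and the pattern are computable in $\NC$.
\end{proposition}

All terminals will lie in block $0$, whose shape makes $G$ nearly diagonal. The other blocks act as two-state switches. They remove the remaining error and install $H$.

\subsection{Construction of the Pattern}

Form a list of \emph{labels} containing $b+2$ copies of $1$, and $\ell-1$ copies of $\ell$ for each of the first $b$ primes $\ell$. Create one \emph{switch} for every item of this list and every pair $1\le\theta\le\theta'\le n$. The number of switches is $T=O(n^2b^3)$, and every label is at most $T$. Set
\[
L=C_0n^6T,\qquad M=L^8,\qquad R=M^2L^4,\qquad a=M/L,\qquad \zeta=3R/L .
\]
Here $C_0$ is a sufficiently large absolute integer. The constants in the estimates of this section and its appendices are absolute and independent of $C_0$. We take $m=2T$ and
\[
p=|Y_{-1}|=M,\quad |Y_0|=n,\quad |Z_0|=|Z_{2T+1}|=R,\quad |Y_g|=a,\ \ |Z_g|=\zeta\quad(1\le g\le2T).
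\]
Then $N=O(R)$, $A_0=M$, $B_0\ge R$, and for $0\le g\le2T$,
\begin{equation}\label{eq:sizes}
A_g=M\bigl(1+O(T/L)\bigr),\qquad B_g=R\bigl(1+O(T/L)\bigr),\qquad d=2MR\bigl(1+O(T/L)\bigr).
\end{equation}
Row $u$ receives the level $\alpha_u=-4n2^u$ if $u\le n$, and $\alpha_u=-16n2^n$ otherwise.

\paragraph{Switch blocks.}
In blocks $1,\dots,2T$, a layer has \emph{height} $j\in\{0,1,\dots,n,p\}$ if its positive cells in the block are those with $u\le j$. Consider switch number $g\le T$, with pair $(\theta,\theta')$, label $\ell$ and \emph{state} $\sigma\in\{0,1\}$. Writing $A=A_g$ and $B=B_g$, define the integers
\begin{equation}\label{eq:kf}
k=\left\lceil\sqrt{\frac{B}{(A+a)A\ell L}}\,\right\rceil+1,\qquad
f=(A+a)\bigl(A\ell k^2(L+\sigma)-k(\theta+\theta')\bigr)-B .
\end{equation}
Block $g$ has $k(pA+a\theta)$ layers of height $\theta$, another $k(pA+a\theta')$ of height $\theta'$, and $f$ of height $p$. Block $T+g$ has $\zeta-f$ layers of height $p$. All other layers of these two blocks have height $0$. Only $f$ depends on the state.

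\paragraph{Main block.}
Identify $Y_0$ with $\{1,\dots,n\}$ and $Z_0$ with $\{1,\dots,R\}$, and put $\alpha'_v=4n2^v+2v$. The $n^2$ sums $\alpha_u+\alpha'_v$ with $u,v\le n$ are distinct; let $\rk(u,v)$ be their rank in increasing order. This order refines that of the numbers $2^v-2^u$, which are distinct and non-zero for $u\ne v$. Hence
\begin{equation}\label{eq:rank}
\rk(u,v)+\rk(v,u)=n^2+1\qquad(u\ne v).
\end{equation}
An integer $n\times n$ matrix $K$ is \emph{admissible} if
\[
\Bigl|K_{uv}-\frac{R\,\rk(u,v)}{n^2+1}\Bigr|\le\frac{R}{10n^2}\qquad\text{for all }u,v .
\]
The positive cells of block $0$ are those with $u\le n$ and $w\le K_{uv}$. The terminals are $c_i=(i,i,K_{ii}+1)$; they lie in distinct layers.

\begin{lemma}\label{lem:exists}
For every admissible $K$ and every choice of states, some block pattern has these positive cells and terminals.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exists}.
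\end{proof}

\subsection{Fine Tuning by the Switches}

Put $X_j=x_1+\dots+x_j$ and $U=ap/(L(L+1))$. Let $\omega_{\theta\theta'}$ be the sum of $\sigma/\ell$ over the switches with pair $(\theta,\theta')$. From now on $y,z,\tau$ denote the variables of block $0$.

\begin{lemma}\label{lem:switch}
Minimizing $E$ over the variables of blocks $1,\dots,2T$ and over $x_{n+1},\dots,x_p$ leaves the form
\begin{equation}\label{eq:E0}
x^\top Fx+MB_0\|y\|^2+M^2\|z\|^2+M^2B_0\tau^2+\sum_{u,v\le n}\ \sum_{w\le K_{uv}}(x_u+y_v+z_w+\tau)^2,
\end{equation}
where $x\in\mathbb{R}^n$ is now unconstrained and
\begin{equation}\label{eq:F}
x^\top Fx=x^\top F^0x+U\sum_{\theta\le\theta'}(\omega_{\theta\theta'}-b-1)(X_\theta+X_{\theta'})^2 .
\end{equation}
The rational matrix $F^0$ depends only on $n$ and $b$, and satisfies
\begin{equation}\label{eq:F0}
F^0_{ii}=2MR\bigl(1+O(T/L)\bigr),\qquad F^0_{ij}=2R\bigl(1+O(T/L)\bigr)\quad(i\ne j).
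\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:switch}.
\end{proof}

Equation~\eqref{eq:F} has no error term. The Chinese remainder theorem can therefore turn polynomially many switches into exponential accuracy.

\begin{lemma}\label{lem:fine}
Let $\Delta$ be a symmetric rational matrix with $\|\Delta\|\le U/(4n)$. The states can be chosen so that $\|F-F^0-\Delta\|\le4n^3U2^{-b}$.
\end{lemma}

\begin{proof}
Substituting $x_j=X_j-X_{j-1}$ gives $x^\top\Delta x=X^\top\Delta'X$, with $\Delta'$ symmetric and $|\Delta'_{\theta\theta'}|\le U/n$. Thus
\[
x^\top\Delta x=\sum_{\theta<\theta'}\Delta'_{\theta\theta'}(X_\theta+X_{\theta'})^2
+\sum_\theta\frac14\Bigl(\Delta'_{\theta\theta}-\sum_{\theta'\ne\theta}\Delta'_{\theta\theta'}\Bigr)(2X_\theta)^2 ,
\]
and all coefficients lie in $[-U,U]$. By~\eqref{eq:F}, the desired value of each $\omega_{\theta\theta'}$ lies in $[b,b+2]$.

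Round that value down to a multiple of $1/\Pi$, where $\Pi\ge2^b$ is the product of the first $b$ primes. By the Chinese remainder theorem, the result is $j_1+\sum_\ell j_\ell/\ell$, where $\ell$ runs over these primes, all numerators are integers, and $0\le j_\ell<\ell$. The sum over the primes lies in $[0,b)$, so $0<j_1\le b+2$. For every label $\ell$, including $\ell=1$, put exactly $j_\ell$ switches of this pair and label in state $1$. Each $\omega_{\theta\theta'}$ is then correct within $2^{-b}$. There are at most $n^2$ pairs, and each form $(X_\theta+X_{\theta'})^2$ has norm at most $4n$.
\end{proof}

\subsection{Coarse Tuning by the Main Block}

For any positive definite $F$, let $G(F)$ be the matrix given by the formula of Lemma~\ref{lem:blocks} with~\eqref{eq:E0} in place of $E$. When $F$ comes from a choice of states, this is the response matrix, by Remark~\ref{rem:schur}.

\begin{lemma}\label{lem:coarse}
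There is an admissible $K$, depending only on $n$ and $b$, such that:
\begin{enumerate}
\item the diagonal entries of $G(F^0)$ lie in $[0,1]$, and its other entries are $O\bigl(n^4/(M^3R)\bigr)$;
\item $G(F)=G^\infty+V(F+\Xi)^{-1}V^\top$, where $G^\infty,V,\Xi$ do not depend on $F$, the matrix $\Xi$ is symmetric, $\|V-I\|=O(n^3/M)$ and $\|\Xi\|=O(n^2R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:coarse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Take $K$ from Lemma~\ref{lem:coarse}, and put $\gamma_i=G(F^0)_{ii}$ and $\delta=1/(M^3R)$. Then $\|H-G(F^0)\|=O(n^5/(M^3R))$. By~\eqref{eq:F0}, the spectrum of $\Theta^0=F^0+\Xi$ lies in $[MR,3MR]$. Define
\[
\Theta=\Bigl((\Theta^0)^{-1}+V^{-1}\bigl(H-G(F^0)\bigr)V^{-\top}\Bigr)^{-1},\qquad\Delta=\Theta-\Theta^0 .
\]
The term added to $(\Theta^0)^{-1}$ has norm less than $1/(6MR)$, so $\Theta$ is positive definite and $\|\Theta\|\le6MR$. By construction $G(F^0+\Delta)=H$. Moreover,
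\[
\|\Delta\|=O\Bigl(M^2R^2\cdot\frac{n^5}{M^3R}\Bigr)=O(n^5ML^4)\le\frac{U}{4n},
\]
since $U\ge ML^5/2$ and $L\ge C_0n^6$. Choose the states by Lemma~\ref{lem:fine}. Both $F+\Xi$ and $\Theta$ have spectrum above $MR/2$, so
\[
\|G(F)-H\|=O\bigl(n^3U2^{-b}/(MR)^2\bigr)\le2^{-b}.
\]
Lemma~\ref{lem:exists} supplies the pattern.

The primes, the integers $k$ and the residues $j_\ell$ are polynomially bounded and can be found by parallel exhaustive search. The rest of the construction is a bounded number of stages of sorting, rational arithmetic, iterated sums and products, and matrix inversion. It is therefore in $\NC$.
\end{proof}

\section{Simulation of ReLU Networks}\label{sec:universal}

\begin{definition}[ReLU network]
A \emph{ReLU network} with $n$ units is a strictly lower triangular rational $n\times n$ matrix $W$ with entries in $[-1,1]$. On input $\xi\in[-1,1]^n$, it computes
\[
e_i(\xi)=\xi_i+\sum_{j<i}W_{ij}h_j(\xi),\qquad h_i(\xi)=e_i(\xi)_+\qquad(1\le i\le n).
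\]
\end{definition}

\begin{theorem}[Universality]\label{th:universal}
Given a ReLU network with $n$ units and an integer $s\ge1$, one can compute in $\NC$ a format with $N\le(n+s)^{O(1)}$, cells $c_1,\dots,c_n$, positive rationals $\lambda_1,\dots,\lambda_n$, and a rational affine map from $[-1,1]^n$ to triples of positive sorted marginals, with the following property. For every $\xi\in[-1,1]^n$ and every $i$, the optimizer for the image of $\xi$ satisfies
\[
\lambda_i\,\pi^*_{c_i}=\bigl(e_i(\xi)+\eta_i(\xi)\bigr)_+\qquad\text{with}\quad|\eta_i(\xi)|\le2^{-s}.
\]
In particular $|\lambda_i\pi^*_{c_i}-h_i(\xi)|\le2^{-s}$, and $\pi^*_{c_i}=0$ whenever $e_i(\xi)\le-2^{-s}$.
\end{theorem}

\begin{proof}
Put $\kappa=C_1(n+s)$, $\varepsilon=2^{-\kappa}$ and $b=(n+2)\kappa$, and take $\gamma_i,\delta$ from Proposition~\ref{prop:realize}. Since $1/\delta$ is polynomially bounded in $\kappa$, a large absolute integer $C_1$ ensures
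\[
2\varepsilon\le\delta,\qquad\varepsilon\le1/(10n),\qquad3n4^n\varepsilon^2\le2^{-s}.
\]
Apply the proposition to the symmetric matrix with
\[
H_{ii}=\gamma_i,\qquad H_{ij}=H_{ji}=-\varepsilon^{i-j}(1+\gamma_j)W_{ij}\quad(j<i).
\]
Then apply Lemma~\ref{lem:local} with $\beta_i=\varepsilon^i\xi_i$. For $\gamma\ge0$, the scalar equation $t=(x-\gamma t)_+$ is equivalent to $(1+\gamma)t=x_+$. Hence~\eqref{eq:lcp} becomes
\[
(1+\gamma_i)t_i=\Bigl(\beta_i-\sum_{j\ne i}H_{ij}t_j-\bigl((G-H)t\bigr)_i\Bigr)_+ .
\]
Let $\lambda_i=\Omega(1+\gamma_i)\varepsilon^{-i}$ and $\hat h_i=\lambda_i\pi^*_{c_i}=(1+\gamma_i)\varepsilon^{-i}t_i$. Dividing by $\varepsilon^i$ gives
\[
\hat h_i=\Bigl(\xi_i+\sum_{j<i}W_{ij}\hat h_j+r_i\Bigr)_+,\qquad
r_i=\sum_{j>i}\varepsilon^{2(j-i)}\frac{1+\gamma_i}{1+\gamma_j}W_{ji}\hat h_j-\varepsilon^{-i}\bigl((G-H)t\bigr)_i .
\]
Put $\bar r=\max_i|r_i|$. Since $0\le t_j\le\hat h_j$ and $2^{-b}=\varepsilon^{n+2}$, we have $\bar r\le3n\varepsilon^2\max_j\hat h_j$. Induction on $j$ gives $\hat h_j\le2^{j-1}(1+\bar r)$. As $3n\varepsilon^22^{n-1}\le1/2$, these two bounds imply $\bar r\le3n2^n\varepsilon^2$.

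Finally set $\eta_i=r_i+\sum_{j<i}W_{ij}(\hat h_j-h_j)$. Then $\hat h_i=(e_i+\eta_i)_+$, so $|\hat h_i-h_i|\le|\eta_i|$. A second induction gives $|\eta_i|\le2^{i-1}\bar r\le2^{-s}$.
\end{proof}

\section{How Far Can the Two-Marginal Results Be Extended?}\label{sec:lower}

We use two published facts. Convex quadratic programs with rational data can be solved exactly in polynomial time~\cite{KTK}. Evaluating a Boolean circuit of NOR gates on a given input is $\PT$-complete~\cite{GHR}.

\begin{theorem}[$\PT$-completeness]\label{th:complete}
Given three positive sorted rational marginals and a cell $c$, deciding whether $\pi^*_c=0$ is $\PT$-complete under $\NC$ many-one reductions. Computing $IC(\pi^*)$ exactly is $\PT$-hard under $\NC$ reductions with two queries. Neither task is in $\NC$ unless $\NC=\PT$.
\end{theorem}

\begin{proof}
Membership in $\PT$ follows from~\cite{KTK}. For hardness, list the nodes of a NOR circuit in topological order, with the output last. An input node becomes a unit whose $\xi_i$ is its bit. A gate becomes a unit with $\xi_i=1$ and weight $-1$ on each of its distinct predecessors. Then $h_i$ is the Boolean value of node $i$. Add a last unit with $e_n=\frac12-h_{n-1}$, and apply Theorem~\ref{th:universal} with $s=2$. For $c=c_n$, we get $\pi^*_c=0$ if the circuit outputs $1$, and $\pi^*_c\ge1/(4\lambda_n)$ otherwise.

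For the second claim, let $\mathbf{m}=(\mu,\nu,\rho)$ be these marginals. Choose a rational $\epsilon>0$ smaller than $1/(4\lambda_n)$ and than every entry of $\mathbf{m}$. Compare the optimal values for $\mathbf{m}$ and $\mathbf{m}-\epsilon\chi_c$; the second is obtained from a normalized instance by homogeneity. If $\pi^*_c>0$, subtracting $\epsilon$ from that entry shows that the second value is strictly smaller. If $\pi^*_c=0$, take $\phi$ from~\eqref{eq:kkt}. Every table $\pi\ge0$ with marginals $\mathbf{m}-\epsilon\chi_c$ then satisfies
\[
IC(\pi)-IC(\pi^*)\ge2\sum_{c'}\pi^*_{c'}(\pi_{c'}-\pi^*_{c'})
\ge2\sum_{c'}\phi(c')(\pi_{c'}-\pi^*_{c'})=-2\epsilon\,\phi(c)\ge0 .
\]
The comparison therefore evaluates the circuit.
\end{proof}

The next bound needs no complexity assumption. An \emph{arithmetic circuit with sign gates} takes the $N$ marginal probabilities as inputs. It may use arbitrary real constants, the binary operations $+,-,\times,\div$ (with $x\div0=0$), and the sign function. Gates may be reused, and their number is unrestricted. The test of Proposition~\ref{prop:two} has depth $O(\log N)$ in this model.

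\begin{theorem}[Oscillation and depth]\label{th:depth}
There is a constant $C$ such that, for every integer $m\ge2$, some format with $N\le m^C$ has a cell $c$ with the following properties.
\begin{enumerate}
\item Along some segment of positive sorted marginals, $\pi^*_c$ is alternately positive and zero at $2^m+1$ equally spaced points.
\item Every arithmetic circuit with sign gates that computes $\pi^*_c$, or only its sign, for all positive sorted marginals of this format has depth $\Omega(\sqrt m)$, and hence $\Omega(N^{1/(2C)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in[0,1]$, let $f_0=x$ and
\[
f_j=|f_{j-1}-2^{-j}|=(f_{j-1}-2^{-j})_++(2^{-j}-f_{j-1})_+ .
\]
By induction, $f_m(i2^{-m})$ equals $2^{-m}$ for even $i$ and $0$ for odd $i$, and $f_m$ is affine in between. A network with $n=2m+1$ units computes $e_n=f_m-2^{-m-1}$. Its inputs are $\xi_1=-\xi_2=x-\frac12$, the others being constant. Theorem~\ref{th:universal} with $s=m+2$ proves the first claim.

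Now restrict a circuit to this segment. We claim that, for each gate of depth at most $j$, removing at most $P_j$ points leaves intervals on which the gate is a ratio of polynomials in $x$ of degree at most $2^j$, with non-vanishing denominator. We may take $P_0=0$. A new gate combines the exceptional points of its arguments and at most doubles the degree. A sign or a division also removes the zeros of one numerator on each interval, unless that numerator vanishes identically there. Thus we may take
\[
P_{j+1}+1\le(2P_j+1)(2^j+1)\le2^{j+2}(P_j+1),
\]
so $P_j=2^{O(j^2)}$. Append a sign gate to a circuit of depth $j$ that computes $\pi^*_c$ or its sign. The new output is constant on each of its intervals, so it changes value at most $2P_{j+1}$ times. The first claim gives $2P_{j+1}\ge2^m$, whence $j=\Omega(\sqrt m)$.
\end{proof}

\begin{remark}[Iterative methods]
On data of size polynomial in $N$, sorting, summing, taking minima and solving a nonsingular linear system all have depth $O(\log^2N)$ in this model, the last by~\cite{Csa}. An exact method that performs a bounded number of such steps per round therefore needs $N^{\Omega(1)}$ rounds on these formats. This remains true if each round updates all cells at once.
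\end{remark}

\begin{remark}[More marginals]
Both theorems hold for any fixed number of marginals above three, since the extra marginals can be given a single value.
\end{remark}

\section{Conclusions}

The zeros of the coupling that maximizes $H_2$ are described by one inequality per cell for two marginals. Three marginals suffice to remove any such description.

First, the optimizer simulates ReLU networks with bounded weights and inputs to exponential accuracy, using the marginals alone. Second, locating its zeros is $\PT$-complete. Third, one entry can enter and leave the support $2^{N^{\Omega(1)}}$ times along a segment, which excludes exact formulas of polylogarithmic depth built from arithmetic and sign tests.

We do not know the true exponent in the last bound. Our tables grow in all three directions, and it would be interesting to decide whether the problem stays hard when one marginal has a bounded number of values. The parallel complexity of computing $\pi^*$ to inverse-polynomial accuracy is also not addressed here.

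\begin{thebibliography}{99}
\bibitem{BCH} P.~Beame, S.~Cook and H.~J.~Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{Ber} P.~Bertrand. Maximizing R\'enyi entropy over the transportation polytope: structure and algorithm. arXiv:2601.09347, 2026.
\bibitem{CR} G.~Calvillo and D.~Romero. On the closest point to the origin in transportation polytopes. \emph{Discrete Appl. Math.} 210, 2016.
\bibitem{Csa} L.~Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{DK} J.~A.~De Loera and E.~D.~Kim. Combinatorics and geometry of transportation polytopes: an update. arXiv:1307.0124, 2013.
\bibitem{DO} J.~A.~De Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{EW} R.~Ehrenborg and S.~van Willigenburg. Enumerative properties of Ferrers graphs. \emph{Discrete Comput. Geom.} 32, 2004. arXiv:0706.2918.
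\bibitem{GJM} B.~G\"artner, M.~Jaggi and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.} 3, 2012.
\bibitem{GHR} R.~Greenlaw, H.~J.~Hoover and W.~L.~Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Math. Dokl.} 20, 1979.
\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{Proc. ICML}, 2012.
\bibitem{Mul} K.~Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{Rom} D.~Romero. Easy transportation-like problems on $K$-dimensional arrays. \emph{J. Optim. Theory Appl.} 66, 1990.
\bibitem{SM} B.~Scellier and S.~Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.
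\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proc. COLT}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\paragraph{The marginals.}
Let $\psi$ be the potential equal to $\beta_i$ on row $i\le n$ and to $0$ elsewhere. Put
\[
\vartheta=\frac1\Omega\sum_{c\in\cP}\psi(c),\qquad\phi^1=(1-\vartheta)\phi^0+\psi .
\]
Since $\phi^0$ is integral, $\Omega\ge|\cP|$, so $|\vartheta|\le\varepsilon$ and $\phi^1(c)\ge1-2\varepsilon>0$ on $\cP$. We choose the marginals $Q\phi^1/\Omega$, which are affine in $\beta$ and computable in $\NC$. They belong to the table equal to $\phi^1(c)/\Omega$ on $\cP$ and to $0$ elsewhere. This table has total mass $1$, and its marginals are positive by Definition~\ref{def:pattern}.

On each axis, $\phi^1$ orders the indices as $\phi^0$ does, with the same ties. The sections of $\cP$ are nested in that order. Ordering the indices by $\phi^0$ therefore sorts the marginals for every $\beta$.

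\paragraph{The optimizer.}
Let $t$ minimize $\frac12t^\top(I+G)t-\beta^\top t$ over $t\ge0$. Its optimality conditions are exactly~\eqref{eq:lcp}. They imply $\|t\|^2\le t^\top(I+G)t=\beta^\top t$, so $\sum_jt_j\le n\varepsilon$. Define
\[
\phi=\phi^1-Q^{-1}\sum_jt_j\chi_{c_j}.
\]
By~\eqref{eq:seven}, every cell satisfies $|\phi(c)-(1-\vartheta)\phi^0(c)|\le\varepsilon+7n\varepsilon<1-\varepsilon$. Hence $\phi$ and $\phi^0$ have the same sign on all non-terminal cells. On the terminals, $\phi(c_i)_+=(\beta-Gt)_{i,+}=t_i$. The table $\phi(c)_+$ thus has marginals
\[
Q\phi+\sum_jt_j\chi_{c_j}=Q\phi^1 .
\]
By~\eqref{eq:kkt}, $\pi^*_c=\phi(c)_+/\Omega$. \qed

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Let $\mathcal{F}=\bigcup_{g<g'}Y_g\times Z_{g'}$, so that $|\mathcal{F}|=d$. Let $Q_0$ be the sum of $\chi_c\chi_c^\top$ over $\{1,\dots,p\}\times\mathcal{F}$. It has range $\cV$, by~\eqref{eq:four} with $v^*\in Y_{-1}$ and $w^*\in Z_{m+1}$.

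Fix $c=(u,v,w)$ in block $g$ and write $A=A_g$, $B=B_g$. Let $Y_{<g}$ and $Z_{>g}$ denote the corresponding unions of groups, of sizes $A$ and $B$. Define
\[
\bar y_{v'}=\frac{\one_{v'=v}}{B}+\frac{\one_{v'\notin Y_{<g}}}{AB},\qquad
\bar z_{w'}=\frac{\one_{w'=w}}{A}-\frac{\one_{w'\in Z_{>g}}}{AB}.
\]
On $\mathcal{F}$, the array $\bar y_{v'}+\bar z_{w'}$ equals $1/B$ on $\{v\}\times Z_{>g}$, equals $1/A$ on $Y_{<g}\times\{w\}$, equals $-1/(AB)$ on $Y_{<g}\times Z_{>g}$, and vanishes elsewhere. Its two marginals are therefore the unit masses at $v$ and at $w$. Consequently the potential $\phi$ with row levels $(\one_{u'=u}-1/p)/d$, column levels $\bar y/p$ and layer levels $\bar z/p$ solves $Q_0\phi=\chi_c$. Evaluating it at a cell $c'=(u',v',w')$ of block $g'$ gives
\[
\Gamma_{cc'}:=\chi_{c'}^\top Q_0^{-1}\chi_c
=\frac{\one_{u=u'}-1/p}{d}+\frac{\one_{g=g'}}{p}\Bigl(\frac{\one_{v=v'}}{B}+\frac{\one_{w=w'}}{A}+\frac1{AB}\Bigr).
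\]
This also equals $\Phi_cE_0^{-1}\Phi_{c'}^\top$, where $E_0$ is~\eqref{eq:energy} without the terms $\Phi_c^2$.

Let $\cP'$ be the set of positive cells inside the blocks, and $\cT$ the set of terminals. Then $Q=Q_0+\sum_{\cP'}\chi_c\chi_c^\top$ and $E=E_0+\sum_{\cP'}\Phi_c^\top\Phi_c$. By the Woodbury identity, both matrices in the statement equal
\[
\Gamma_{\cT\cT}-\Gamma_{\cT\cP'}(I+\Gamma_{\cP'\cP'})^{-1}\Gamma_{\cP'\cT}.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:exists}}\label{app:exists}

\paragraph{The layers fit in their blocks.}
Let $k_0$ be the square root in~\eqref{eq:kf}. By~\eqref{eq:sizes}, $k_0^2=(1+O(T/L))L^3/\ell$. Since $1\le\ell\le T\le L/C_0$, we have $10L\le k_0\le2L^{3/2}$. Also $k_0+1\le k\le k_0+2$, and
\[
f=B\bigl[(k/k_0)^2(1+\sigma/L)-1\bigr]-(A+a)k(\theta+\theta').
\]
The bracket lies between $L^{-3/2}$ and $3/(2L)$. So the first term lies between $M^2L^{5/2}$ and $2R/L$, while the subtracted term is positive and $O(nML^{3/2})$. Hence $0\le f\le2R/L$. The layers of heights $\theta$ and $\theta'$ number $O(M^2L^{3/2})$, which is at most $R/L$. All counts are thus non-negative and fit within $\zeta=3R/L$ layers.

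\paragraph{Levels inside the blocks.}
In blocks $1,\dots,2T$, give the columns level $0$. Give a layer of height $j\ge1$ the level $1-\alpha_j$, and a layer of height $0$ the level $0$. The row levels are even and negative, so this produces the required positive cells and no cell with sum zero.

In block $0$, give column $v$ the level $\alpha'_v$, and put $K_{uv}=0$ for $u>n$. For $u\le n$, admissibility makes $K_{uv}$ strictly increasing in $\alpha_u+\alpha'_v$, with $0<K_{uv}<R$. The sums $\alpha_u+\alpha'_v$ with $u>n$ are smaller than all the others. Give layer $w$ the level
\[
-\max\{\alpha_u+\alpha'_v:\ K_{uv}<w\}-\one_{w\notin\{K_{11}+1,\dots,K_{nn}+1\}} .
\]
All sums $\alpha_u+\alpha'_v$ are even, so $(u,v,w)$ is positive exactly when $w\le K_{uv}$. A cell with sum zero can occur only in a layer $w=K_{ii}+1$. There the maximum is attained at $(i,i)$ alone, so that cell is $c_i$.

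\paragraph{Levels between the blocks.}
Give $Y_{-1}$ and $Z_{2T+1}$ level $0$. Choose an integer $\Lambda$ larger than three times the absolute value of every level defined so far. For each $g$, subtract $g\Lambda$ on $Y_g$ and add $g\Lambda$ on $Z_g$. Sums inside the blocks are unchanged, and all other cells receive the signs required by Definition~\ref{def:block}. Every index meets a positive cell, and each of the rows $1,\dots,n$ has its own level. \qed

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

\paragraph{One switch.}
Fix $x$ and consider block $g\le T$, with $A=A_g$ and $B=B_g$. By symmetry and strict convexity, the $a$ variables $y^g_v$ are equal at the minimum. Let $\bar y$ be their common value plus $\tau_g$. Given $\bar y$, the minimum of $pB\|y^g\|^2+pAB\tau_g^2$ is
\[
apA\,\frac{B}{A+a}\,\bar y^2 .
\]
A layer of height $j$ contributes
\[
\min_{z'}\Bigl(pAz'^2+a\sum_{u\le j}(x_u+\bar y+z')^2\Bigr)
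=a\sum_{u\le j}x_u^2+\frac{apA\,(2\bar yX_j+j\bar y^2)-a^2X_j^2}{pA+aj}.
\]
For $j=0$ this is zero. For $j=p$ we have $X_p=0$, and it equals $a\|x\|^2+apA\bar y^2/(A+a)$. Summing over the layers, the terms that contain $\bar y$ are
\[
apA\Bigl[2k\bar y(X_\theta+X_{\theta'})+\Bigl(k(\theta+\theta')+\frac{B+f}{A+a}\Bigr)\bar y^2\Bigr].
\]
By~\eqref{eq:kf}, the coefficient of $\bar y^2$ in the bracket is $A\ell k^2(L+\sigma)$. The minimum over $\bar y$ is therefore
\[
-\frac{ap}{\ell(L+\sigma)}(X_\theta+X_{\theta'})^2=\Bigl(\frac{\sigma U}{\ell}-\frac{ap}{\ell L}\Bigr)(X_\theta+X_{\theta'})^2 .
\]
The same computation shows that block $T+g$ contributes $a(\zeta-f)\|x\|^2$. The two blocks together give
\begin{equation}\label{eq:pair}
a\zeta\|x\|^2+\sum_{j=\theta,\theta'}\Bigl(ak(pA+aj)\sum_{u\le j}x_u^2-ka^2X_j^2\Bigr)
+\Bigl(\frac{\sigma U}{\ell}-\frac{ap}{\ell L}\Bigr)(X_\theta+X_{\theta'})^2,
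\end{equation}
where the sum over $j$ has two terms even if $\theta=\theta'$. The state appears only through $\sigma U/\ell$.

\paragraph{All switches.}
The variables $x_{n+1},\dots,x_p$ now occur only in $(d+Ta\zeta)\|x\|^2$. Minimizing over them subject to $X_p=0$ replaces $\|x\|^2$ by $\sum_{i\le n}x_i^2+X_n^2/(p-n)$. Since $p=A_0=M$, we obtain~\eqref{eq:E0} and~\eqref{eq:F}, where $F^0$ results from formally setting every $\omega_{\theta\theta'}$ to $b+1$.

By~\eqref{eq:sizes}, $d+Ta\zeta=2MR(1+O(T/L))$, which gives the leading terms of~\eqref{eq:F0}. In~\eqref{eq:pair}, the diagonal coefficients $ak(pA+aj)$ are $O(M^3L^{1/2})=O(MR/L)$. The coefficients $ka^2$, $ap/(\ell L)$ and $U$ are $O(M^2)=O(R/L)$. There are $T$ switches, and $n^2(b+1)=O(T)$. These terms therefore fit within the errors in~\eqref{eq:F0}. \qed

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

\paragraph{Eliminating the layers.}
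Let $K$ be any admissible matrix. Layer $w$ of block $0$ has $n_w\le n^2$ positive cells. Let $\Psi_w$ be the sum of $x_u+y_v+\tau$ over them, and substitute $z'_w=z_w+\Psi_w/(M^2+n_w)$. The form~\eqref{eq:E0} becomes $\sum_w(M^2+n_w)z_w'^2$ plus the following form in $(x,y,\tau)$:
\[
\hat E=\bigl(F\oplus MB_0I\oplus M^2B_0\bigr)+P,\qquad
P=\sum_{u,v\le n}K_{uv}(x_u+y_v+\tau)^2-\sum_w\frac{\Psi_w^2}{M^2+n_w}.
\]
By the Cauchy--Schwarz inequality $P$ is positive semidefinite, and $\|P\|\le3n^2R$. The sum over $w$ has matrix entries $O(n^4R/M^2)$.

For $w_i=K_{ii}+1$ we have $\Phi_{c_i}=z'_{w_i}+x_i+y_i+\tau-\Psi_{w_i}/(M^2+n_{w_i})$. The layers $w_i$ are distinct, so
\begin{equation}\label{eq:GJ}
G(F)=\operatorname{diag}\Bigl(\frac1{M^2+n_{w_i}}\Bigr)+J\hat E^{-1}J^\top,
\end{equation}
where $J$ differs from $[\,I\ \ I\ \ \mathbf{1}\,]$ by $O(n^2/M^2)$ in each entry. Neither $J$ nor $P$ depends on $F$.

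\paragraph{Second claim.}
Split the coordinates into $x$ and $(y,\tau)$, indexed by $1$ and $2$. Block inversion in~\eqref{eq:GJ} gives the stated formula, with
\[
V=J_1-J_2\hat E_{22}^{-1}P_{21},\qquad\Xi=P_{11}-P_{12}\hat E_{22}^{-1}P_{21},
\]
and with $G^\infty$ equal to the diagonal term of~\eqref{eq:GJ} plus $J_2\hat E_{22}^{-1}J_2^\top$. The bounds follow from $\|\hat E_{22}^{-1}\|\le1/(MR)$, $\|J_2\|=O(\sqrt n)$ and $\|P\|\le3n^2R$.

\paragraph{First claim.}
Take $F=F^0$, and let $D$ be the diagonal part of $F^0\oplus MB_0I\oplus M^2B_0$. Its diagonal entries are at least $MR$. By~\eqref{eq:F0}, the matrix $P'=\hat E-D$ has norm $O(n^2R)$. Hence, in operator norm,
\[
\hat E^{-1}=D^{-1}-D^{-1}P'D^{-1}+O\bigl(n^4/(M^3R)\bigr).
\]
In particular $0\le G(F^0)_{ii}=O(M^{-2})\le1$.

Now fix $i\ne j$. Three simplifications each change $G(F^0)_{ij}$ by $O(n^4/(M^3R))$: replacing $J$ by $[\,I\ \ I\ \ \mathbf{1}\,]$; dropping the sum over $w$ from $P'$; and dropping the entries of $D^{-1}P'D^{-1}$ in the row and column of $\tau$. What remains is
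\begin{equation}\label{eq:offdiag}
G(F^0)_{ij}=\frac1{M^2B_0}-\frac{F^0_{ij}}{F^0_{ii}F^0_{jj}}
-\frac1{MB_0}\Bigl(\frac{K_{ij}}{F^0_{ii}}+\frac{K_{ji}}{F^0_{jj}}\Bigr)+O\Bigl(\frac{n^4}{M^3R}\Bigr),
\end{equation}
uniformly over admissible $K$.

For $i\ge j$, choose $K_{ij}=\lfloor R\,\rk(i,j)/(n^2+1)\rfloor$. For $i<j$, the explicit part of~\eqref{eq:offdiag} vanishes when $K_{ij}$ equals
\begin{align*}
\frac{F^0_{ii}}{M}-\frac{MB_0F^0_{ij}}{F^0_{jj}}-\frac{F^0_{ii}}{F^0_{jj}}K_{ji}
&=2R-R-K_{ji}+O(RT/L)\\
&=\frac{R\,\rk(i,j)}{n^2+1}+O(RT/L),
\end{align*}
where we used~\eqref{eq:sizes}, \eqref{eq:F0} and~\eqref{eq:rank}. Choose $K_{ij}$ to be the integer part of this number. Since $T/L=1/(C_0n^6)$, the resulting matrix is admissible. Rounding changes~\eqref{eq:offdiag} by $O(1/(M^2R^2))$, which lies within its error term. \qed

\end{document}
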